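# The Cost of Checking Neural Network Supermartingales in Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of checking a neural network ranking supermartingale (RSM) for a system with ReLU dynamics and uniform noise. Without noise the problem is coNP-complete. With noise, the cost of a verifier that accepts every RSM depends on what acceptance must guarantee. The problem is $\Pi_2^P$-complete if it must guarantee almost-sure stability, and $\mathrm{coNP}^{\mathrm{PP}}$-complete if it must guarantee a singly exponential stabilization time. If it must guarantee that the candidate is an RSM, the problem is complete for the universal theory of the reals with summation, already for two hidden layers and the system $x_{t+1}=x_t/2+\omega_t$. We also show that the expected decrease of an RSM can be doubly exponentially small, and that a concave output network, computable in polynomial time, always makes it at worst singly exponentially small.

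## Introduction

A learned controller that acts in a noisy environment needs a guarantee that it returns the system to a safe region. Lechner et al. (2022) obtain such guarantees from *ranking supermartingales* (RSMs), which are functions that lose at least $\epsilon>0$ in expectation at each step outside the region. They train a neural network as a candidate RSM and check it on a grid. A successful check proves almost-sure (a.s.) stability and bounds the expected stabilization time.

That work names the expected value as a main new obstacle for the verifier, and the time bound as a main benefit of RSMs. We ask what each of them costs. How hard is the expected decrease condition to check, and how much of this difficulty is needed for the conclusions drawn from it?

To make the question precise, we require a verifier to accept every valid RSM, and we vary the meaning of acceptance. When the dynamics and the candidate are ReLU networks, the resulting problems are complete for the following classes.

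| Acceptance guarantees | Without noise | With noise |
|---|---|---|
| a.s. stability | coNP | $\Pi_2^P$ |
| singly exponential expected stabilization time | coNP | $\mathrm{coNP}^{\mathrm{PP}}$ |
| that the candidate is an RSM | coNP | $\forall\mathbb R^\Sigma$ |

The class $\forall\mathbb R^\Sigma$ is defined by universal statements about real polynomials written with exponentially long sums. Our instances are piecewise linear and contain neither products of variables nor such sums. We show that averaging over additive noise creates both, without approximation error.

The first two rows rest on a different fact. The *expected* decrease of a ReLU network is piecewise polynomial, but its *largest possible* decrease remains piecewise linear. Every RSM therefore has at least a singly exponentially small second moment of decrease, which a concave transformation converts into expected decrease.

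**Contributions.**

1. We show that the minimum over a cube of any polynomial written with summation operators is exactly the margin of a two-hidden-layer candidate for a fixed linear system.
2. We prove that checking an RSM is $\forall\mathbb R^\Sigma$-complete. With one hidden layer it is still $\forall\mathbb R$-hard, and the grid verifier may need a doubly exponentially fine mesh.
3. We transform any RSM, in polynomial time, into one for which a singly exponential mesh suffices.
4. We determine the complexity of certifying only stability, or only a time bound.

## Related Work

**Neural supermartingales.** Abate, Giacobbe, and Roy (2021) check shallow neural RSMs for probabilistic programs by SMT solving. The method of Lechner et al. (2022) has been extended to reach-avoid properties (Žikelić et al. 2023) and accelerated (Badings et al. 2025). Converse theorems show when certificates exist (Majumdar, Sathiyanarayana, and Soudjani 2024; Abate et al. 2026). Chatterjee et al. (2016) study the complexity of finding *linear* RSMs for programs. We know of no earlier classification of the problem of checking a neural RSM.

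**Complexity of network verification.** Checking linear properties of ReLU networks is coNP-complete (Katz et al. 2017). Yarbrough et al. (2026) obtain the same class for Lyapunov conditions of deterministic systems. Training is $\exists\mathbb R$-complete (Abrahamsen, Kleist, and Miltzow 2021), because unknown weights multiply each other. In our problem all weights are given.

**Integration.** Computing the volume of a polytope is #P-hard (Dyer and Frieze 1988). The result closest to ours is due to Myrisiotis (2026): comparing the integrated squared difference of two ReLU networks with a threshold is complete for a rationally weighted version of PP. As in that work, we write a single integral as a sum over flags of faces. We also use the chamber decomposition of parametric polytopes (Clauss and Loechner 1998). The new difficulty is quantification over a real state.

**Summation over the reals.** Bläser et al. (2024) study $\exists\mathbb R^\Sigma$, place it in PSPACE, and show that a satisfiability problem for probabilistic reasoning is complete for it. That problem has summation and multiplication in its syntax.

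**Variant rules.** It is classical that a bounded function which drops by a fixed amount with fixed positive probability proves a.s. termination (McIver and Morgan 2005). Using the fluctuations of a supermartingale in place of its drift is also well known (see McIver et al. 2018). We combine these ideas with a bit-size bound for ReLU networks and with the squaring network of Yarotsky (2017).

## Preliminaries

A dynamics function $f$ and a policy $\pi$ define the closed-loop system
$$x_{t+1}=F(x_t,\omega_t),\qquad F(x,\omega)=f(x,\pi(x),\omega),$$
where the disturbances $\omega_t$ are independent and uniform on $[0,1]^p$.

**Model assumptions.** An *instance* consists of ReLU networks $F$ and $V$ with rational weights, and full-dimensional polytopes $\mathcal X_s\subsetneq\mathcal X\subset\mathbb R^m$ given by rational inequalities. We call $V$ the *candidate*. Both polytopes are assumed closed under the dynamics. This is a coNP property, so checking it would not affect our results. The size of the instance in bits is $s$. A rational object is *short* if it has $\mathrm{poly}(s)$ bits, where the polynomial may change between uses.

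The model also covers the triangular noise used by Lechner et al. The difference of two uniform variables is triangular on $[-1,1]$. Conversely, $|2|\xi|-1|$ is uniform if $\xi$ is triangular.

**Stability.** The set $\mathcal X_s$ is *a.s. asymptotically stable* if, from every initial state, the distance from $x_t$ to $\mathcal X_s$ tends to zero almost surely. The *stabilization time* $T$ is the first $t$ with $x_t\in\mathcal X_s$.

**Margins.** Let $\mathcal C$ be the closure of $\mathcal X\setminus\mathcal X_s$. It is a union of polynomially many polytopes that can be computed in polynomial time. Define
$$G(x,\omega)=V(x)-V(F(x,\omega)),\qquad \Delta V(x)=\mathbb E_\omega[G(x,\omega)],$$
$$\epsilon(V)=\min_{x\in\mathcal C}\Delta V(x),\qquad \delta(V)=\min_{x\in\mathcal C}\max_\omega G(x,\omega).$$
We call $\epsilon(V)$ the *margin*. Clearly $\delta(V)\ge\epsilon(V)$. The candidate is an *RSM* if $\epsilon(V)>0$. The usual nonnegativity requirement can be met by adding a constant. If $V\ge0$ is an RSM, then $\mathcal X_s$ is a.s. asymptotically stable and
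$$\mathbb E_{x}[T]\le V(x)/\epsilon(V)\tag{1}$$
(Lechner et al. 2022, Theorems 1 and 2).

**Complexity classes.** A *$\Sigma$-term* is built from variables and the constants $0,\pm1$ using $+$, $\cdot$ and the operator $\sum_{e=0}^1$, which binds a variable $e$. The class $\exists\mathbb R^\Sigma$ consists of the languages that reduce in polynomial time to the truth of sentences $\exists u\in\mathbb R^n\,\Phi(u)$, where $\Phi$ is a Boolean combination of comparisons of $\Sigma$-terms. Omitting summation gives $\exists\mathbb R$. The classes of complements are $\forall\mathbb R^\Sigma$ and $\forall\mathbb R$. We have
$$\mathrm{coNP}\subseteq\Pi_2^P\subseteq\mathrm{coNP}^{\mathrm{PP}}\subseteq\forall\mathbb R^\Sigma\subseteq\mathrm{PSPACE}.$$
A promise problem belongs to a class if some language in the class separates its yes-instances from its no-instances.

We write $z_+=\max(z,0)$ and $\mathrm{clip}(z)=\min(z_+,1)$.

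## Theoretical Results

**Definition 1.** In each of the following problems, the yes-instances are those in which $V$ is an RSM. The no-instances are:

- for **Exact**, those in which $V$ is not an RSM;
- for **Time**, those with $\sup_x\mathbb E_x[T]>2^{s^{c_0}+1}$, where $c_0$ is the constant of Theorem 3;
- for **Stable**, those in which $\mathcal X_s$ is not a.s. asymptotically stable.

**Margins in a linear system.** Our lower bounds for Exact use only the system $\mathsf{Lin}_m$ given by
$$x_{t+1}=x_t/2+\omega_t,\qquad \mathcal X=[0,13]^m,\qquad\mathcal X_s=\{x\in\mathcal X:\|x\|_1\le3m\}.$$
Every trajectory reaches $\mathcal X_s$ within four steps, so all the difficulty lies in the candidate.

**Theorem 1.**

1. *Given a $\Sigma$-term $Q(u_1,\dots,u_n)$, one can compute in polynomial time a number $m$ and a candidate $V$ for $\mathsf{Lin}_m$, with two hidden layers, such that*
$$\epsilon(V)=\min_{u\in[0,1]^n}Q(u).$$
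2. *Suppose that $n\ge3$ and that $Q$ is given as a sum of rational polynomials, each of degree at most four in at most three variables. Then the same holds with one hidden layer and $m=n$.*

In part 1, the first layer turns each noisy coordinate into a coin whose bias is set by the state. The second layer tests a subset-sum equation on the coins. Since a ReLU network is continuous, a coin sometimes lands strictly between 0 and 1. We cancel these outcomes exactly by giving the second layer vanishing moments. All proofs are in the Supplementary Material.

The verifier of Lechner et al. takes a grid of $\ell_1$-mesh $\tau$. It requires $\Delta V>\tau K$ at every grid point, where $K=L_V(L_f(L_\pi+1)+1)$ is formed from Lipschitz constants of $V$, $f$ and $\pi$.

**Corollary 1.** *For each $m\ge3$, the system $\mathsf{Lin}_m$ has an RSM with one hidden layer, $O(m)$ neurons and $O(\log m)$-bit weights whose margin is at most $2^{-2^m}$. The grid verifier accepts it only if $\tau<2^{-2^m}$.*

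**Exact verification.** Theorem 1 gives the hardness statements in our main result.

**Theorem 2.** *Exact is $\forall\mathbb R^\Sigma$-complete. Restricted to the systems $\mathsf{Lin}_m$, it remains $\forall\mathbb R^\Sigma$-complete for two hidden layers and is $\forall\mathbb R$-hard for one. In every instance, a positive margin is at least $2^{-2^{\mathrm{poly}(s)}}$.*

The obstacle to membership is that an expected value is a sum of exponentially many fractions with unrelated denominators, whereas $\Sigma$-terms cannot divide. We replace each fraction by exponentially many of its binary digits, any one of which can be computed quickly.

As a consequence, an exact polynomial-time translation of the RSM condition into a quantifier-free SMT query over nonlinear real arithmetic would give $\exists\mathbb R^\Sigma=\exists\mathbb R$. By the theorem of Toda (1991), the polynomial hierarchy would then lie in $\exists\mathbb R$.

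## Method for Repairing the Margin

A verifier need not check the candidate exactly as it is given. It can avoid the small margins of Corollary 1 by first appending a concave output network.

**Theorem 3.** *There are a constant $c_0$ and a polynomial-time algorithm that computes a univariate ReLU network $\psi$ with the following properties. The function $V'=\psi\circ V$ takes values in $[0,1]$ on $\mathcal X$. If $\epsilon(V)\ge0$ and $\delta(V)>0$, in particular if $V$ is an RSM, then*
$$\epsilon(V')\ge2^{-s^{c_0}}\qquad\text{and}\qquad\sup_x\mathbb E_x[T]\le2^{s^{c_0}}.$$

Thus the bound (1) can be doubly exponential, but the true stabilization time of a system with an RSM is at most singly exponential in $s$. This gives the following verifier.

> **Algorithm 1: Verification with a repaired margin**
>
> 1. Compute $V'$ and set $\eta=2^{-s^{c_0}}$.
> 2. For each short rational point $x\in\mathcal C$, estimate $\Delta V'(x)$ within $\eta/8$ by a Riemann sum.
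> 3. If all estimates are at least $3\eta/4$, return "stable, with $\mathbb E_x[T]\le2/\eta$ for all $x$". Otherwise return "unknown".

If only stability is wanted, it suffices to test $\delta(V)>0$, which involves no expected value. Both procedures lie in the best possible complexity class.

**Theorem 4.** *Time is $\mathrm{coNP}^{\mathrm{PP}}$-complete and Stable is $\Pi_2^P$-complete. For systems without noise, all three problems are coNP-complete.*

Unless the polynomial hierarchy collapses, certifying the time bound is therefore strictly harder than certifying stability.

## Conclusion

Noise splits the checking of a ReLU certificate into three problems. Stability costs one additional quantifier, a time bound costs counting, and the expected decrease condition itself costs real algebra with exponential sums. A concave output network avoids the last cost.

These are worst-case results in which the dimension is part of the input. The upper bounds do not cover smooth nonlinear dynamics such as the pendulum. We leave open the precise complexity of Exact for one hidden layer and additive noise.

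# Supplementary Material

## Proofs of Theorem 1 and Theorem 2

### An Aside on Real Algebra and Summation

We use two published bounds.

**Proposition 1.** *There is an absolute constant $C$ such that the following holds. Let $P\in\mathbb Z[z_1,\dots,z_n]$ have degree at most $D\ge1$ and coefficients of at most $B$ bits. Put $R=2^{B(2D)^{Cn}}$.*

1. *If $P$ has a real zero, it has one in $[-R,R]^n$* (Basu and Roy 2010).
2. *If $P$ is positive on $\{z\ge0:\sum_iz_i\le1\}$, its minimum there is at least $1/R$* (Jeronimo and Perrucci 2010).

We also use the standard translation between sums and circuits.

**Lemma 1.**

1. *A $\Sigma$-term of length $\ell$ equals $\sum_{e\in\{0,1\}^k}c(e)u^{\alpha(e)}$, where $k\le\ell$, $c(e)\in\{0,\pm1\}$ and $|\alpha(e)|\le\ell$. Both $c(e)$ and $\alpha(e)$ are computable in polynomial time.*
2. *Suppose a Boolean circuit maps $(y,e)$ to an integer $c(y,e)$ in binary and an exponent vector $\alpha(y,e)$ in unary. One can compute in polynomial time a $\Sigma$-term that equals $\sum_ec(y,e)u^{\alpha(y,e)}$ for all Boolean $y$ and real $u$.*

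*Proof.* For part 1, assign one bit to each $\Sigma$ and each $+$. The bit of a $\Sigma$ is the value of its variable. The bit of a $+$ selects one summand, and we set $c(e)=0$ unless all bits inside the other summand are zero. What remains is a product of constants and variables.

For part 2, use NAND gates and sum over $e$ and all gate values. For a gate with inputs $a,b$ and value $z$, include the factor $1-(z-1+ab)^2$. This removes inconsistent values. Multiply by $c$, written in terms of its output bits, and by $1-a+au_j$ for each unary digit $a$ of $\alpha_j$. ∎

### Realizing Polynomials as Margins

**Lemma 2.** *Given a $\Sigma$-term $Q(u_1,\dots,u_n)$, one can compute in polynomial time a one-hidden-layer network $H:\mathbb R^m\to\mathbb R$ with $H(1,\dots,1)=0$, and a surjection $\iota:\{1,\dots,m\}\to\{0,\dots,n\}$, with the following property. For $u\in[0,1]^n$, set $u_0=1/2$ and*
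$$\beta_i=\mathrm{clip}(u_{\iota(i)}+2\omega_i-1).$$
*Then $\mathbb E[H(\beta)]=Q(u)$.*

*Proof.* **Ideal coins.** Write $Q$ as in Lemma 1(1). Take independent fair bits $e\in\{0,1\}^k$ and, for each $j$, independent bits $y_{j,1},\dots,y_{j,\ell}$ of mean $u_j$. The variable
$$\chi=c(e)\prod_j\prod_{i\le\alpha_j(e)}y_{j,i}\in\{0,\pm1\}$$
has mean $2^{-k}Q(u)$. Build a circuit of $g$ NAND gates in which gates $o_+$ and $o_-$ indicate $\chi=1$ and $\chi=-1$. By adding gates, we may assume that every input is used.

For each gate introduce two further fair bits, $z$ for its value and an auxiliary bit $w$. If its inputs are $a$ and $b$, define its residual as $a+b+2z-w-2\in[-3,2]$. For given $a,b$, exactly one pair $(z,w)$ makes the residual zero, and this pair has $z=\mathrm{NAND}(a,b)$. With residuals $r_1,\dots,r_g$, put
$$\Lambda_\pm=(o_\pm-1)+\sum_{j=1}^g4^jr_j,$$
where $o_\pm$ now denote the value bits of the output gates. These are integer affine forms in $m=k+n\ell+2g$ bits. Let $\iota$ record the mean of each bit.

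A sum $\sum_j4^jd_j$ with integers $|d_j|\le3$ vanishes only if every $d_j$ does. Therefore
$$\Pr[\Lambda_+=0]-\Pr[\Lambda_-=0]=2^{-k-2g}Q(u).\tag{2}$$
For the same reason, every bit has a nonzero coefficient in both forms. Neither form vanishes at $(1,\dots,1)$, where all residuals equal 1.

**A test with vanishing moments.** We construct an even, continuous, piecewise linear function $\phi$ that vanishes outside $(-1,1)$ and satisfies
$$\phi(0)=1,\qquad\int_0^1\phi(t)t^j\,dt=0\quad(0\le j<m).\tag{3}$$
Let $h_i$ be the hat function of height 1, center $i/(m+1)$ and half-width $1/(m+1)$. On $[0,1]$ take $\phi=h_0+\sum_{i=1}^ma_ih_i$. Then (3) is a square rational linear system in the $a_i$.

This system is nonsingular. Otherwise, a nonzero polynomial of degree below $m$ would be orthogonal to $h_1,\dots,h_m$. Its convolution with $h_0$ would be a nonzero polynomial of the same degree with $m$ zeros. So $\phi$ can be computed in polynomial time, and it is a combination of $O(m)$ ReLUs.

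**Actual coins.** The variable $u_{\iota(i)}+2\omega_i-1$ is uniform on an interval of length two that contains $[0,1]$. Hence, with probability $1/2$, the variable $\beta_i$ is a bit of mean $u_{\iota(i)}$. With probability $1/2$, it is uniform on $(0,1)$.

Condition on the set of fractional coordinates and on the values of the others. If the set is nonempty, then $\Lambda_\pm(\beta)$ is an integer plus a sum of at most $m$ independent uniform variables with nonzero integer coefficients. By induction on the number of summands, its density is a polynomial of degree below $m$ between consecutive integers. By (3) and evenness, the conditional mean of $\phi(\Lambda_\pm(\beta))$ is zero.

With probability $2^{-m}$ no coordinate is fractional. In that case $\beta$ has the ideal distribution, and $\phi(\Lambda_\pm)$ is the indicator of $\Lambda_\pm=0$. By (2), we may take
$$H=2^{m+k+2g}\big(\phi\circ\Lambda_+-\phi\circ\Lambda_-\big).\qquad∎$$

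The next lemma confines the minimum of $\Delta V$ to a chosen set. Partition the coordinates into groups, and give each group a closed rational interval in $[12,13]$, possibly a single point. Let $\mathcal R\subset\mathcal C$ be the set of states whose coordinates agree within each group and lie in that group's interval.

**Lemma 3.** *In $\mathsf{Lin}_m$, one can compute in polynomial time a one-hidden-layer network $W$ with the following property. If $N$ is $L$-Lipschitz for $\ell_1$, with $L>0$, then $V=N+2LW$ satisfies $\Delta V=\Delta N$ on $\mathcal R$ and*
$$\epsilon(V)=\min_{\mathcal R}\Delta N.$$

*Proof.* Let $\bar x$ be the mean of the coordinates, so that $\mathcal C=\{x\in\mathcal X:\bar x\ge3\}$. Any successor $x'$ satisfies $\bar x/2\le\bar x'\le\bar x/2+1$, and all its coordinates are at most $7.5$. Define
$$U(x)=2\min(\bar x,6)+\mathrm{clip}(\bar x-8).$$
Neither term increases in a step from $\mathcal C$. If $3\le\bar x\le9$, the first term drops by at least 1. If $\bar x\ge9$, the second drops by exactly 1. If $\bar x\ge12$, the first does not change. Hence
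$$\Delta U\ge1\text{ on }\mathcal C,\qquad\Delta U=1\text{ on }[12,13]^m.\tag{4}$$

For $i\ne j$ we have $\mathbb E|\omega_i-\omega_j|=1/3$. The triangle inequality gives
$$\Delta\big(2|x_i-x_j|\big)\ge|x_i-x_j|-2/3,$$
with equality when $x_i=x_j$. For $[a,b]\subseteq[12,13]$, direct calculation gives
$$\Delta\big((x_j-a)_++(x_j-b)_+-2x_j\big)=\mathrm{dist}(x_j,[a,b])-(a-1).$$

Let $i^*$ be the first index in the group of $i$, and let $[a_i,b_i]$ be the interval of that group. Put
$$W=K_0U+\sum_i\Big(2|x_i-x_{i^*}|+(x_{i^*}-a_i)_++(x_{i^*}-b_i)_+-2x_{i^*}\Big),$$
where $K_0=\sum_i(a_i-1)+\frac23|\{i:i\ne i^*\}|$. Then $\Delta W=0$ on $\mathcal R$. On $\mathcal C$,
$$\Delta W(x)\ge\sum_i\big(|x_i-x_{i^*}|+\mathrm{dist}(x_{i^*},[a_i,b_i])\big)\ge\mathrm{dist}_1(x,\mathcal R).$$
The function $\Delta N$ is $\frac32L$-Lipschitz. So if $r\in\mathcal R$ is nearest to $x\in\mathcal C$, then $\Delta V(x)\ge\Delta N(r)$. ∎

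**Proof of Theorem 1.** *Part 1.* Take $H$ and $\iota$ from Lemma 2 and group the coordinates by their value of $\iota$. Give group 0 the interval $\{12.5\}$ and all other groups the interval $[12,13]$. Define
$$N(x)=-H\big(\mathrm{clip}(2x_1-13),\dots,\mathrm{clip}(2x_m-13)\big).$$
A state of $\mathcal R$ has $x_i=12+u_{\iota(i)}$, so $N(x)=-H(1,\dots,1)=0$. Its successor satisfies $\mathrm{clip}(2x_i'-13)=\beta_i$. Hence $\Delta N(x)=Q(u)$, and Lemma 3 applies. The neurons of $W$ are nonnegative and can be passed unchanged through the second layer.

*Part 2.* Use singleton groups with interval $[12,12+\frac18]$, and write $x=12\cdot\mathbf 1+u/8$. For a set $I$ of three coordinates, $a\in[1,2]^3$ and $b\in[0,\frac12]$, consider the neuron
$$\nu(x)=\big(a\cdot(x_I-7\cdot\mathbf 1)+b\big)_+.$$
It is affine on $\mathcal R$. At a successor state it equals $(t-a\cdot(\mathbf 1-\omega_I))_+$, where $t=a\cdot u_I/16+b\in[0,1]$. For $0\le r\le1$ we have $\Pr[a\cdot(\mathbf 1-\omega_I)\le r]=r^3/(6a_1a_2a_3)$. Integrating over $r\in[0,t]$ gives
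$$\mathbb E[\nu(x')]=\frac{(a\cdot u_I/16+b)^4}{24a_1a_2a_3}.$$

For rational $(a,b)$ in the stated box, these fourth powers span the polynomials of degree at most four in $u_I$. Indeed, a linear functional that vanishes on all of them yields the zero polynomial in $(a,b)$. The coefficients of that polynomial are nonzero multiples of the functional's values on the monomials.

Fix a basis among these powers once. A linear combination of the corresponding neurons then has expected decrease on $\mathcal R$ equal to $Q$ plus an affine function. Cancel the affine function using $\Delta x_i=(x_i-1)/2$ and (4), and apply Lemma 3. ∎

**Proof of Corollary 1.** Apply part 2 to
$$Q(u)=(u_1-\tfrac12)^2+\sum_{i<m}(u_{i+1}-u_i^2)^2+u_m^2.$$
This polynomial has no real zero, and it equals $2^{-2^m}$ at $u_i=2^{-2^{i-1}}$. The construction uses $O(1)$ neurons per summand and per coordinate, with $L,K_0=O(m)$. This gives the size bounds.

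Since $Q(1,0,\dots,0)-Q(0)=1$, the Lipschitz constant of $\Delta V$ is at least 8. It is also at most $\frac32L_V$, so $L_V>2$. The dependence on $\omega$ forces $L_f\ge1$, so $K\ge2L_V$. At a grid point within $\tau$ of a minimizer in $\mathcal R$, acceptance requires
$$2L_V\tau<\epsilon(V)+\tfrac32L_V\tau.$$
Hence $\tau<\epsilon(V)\le2^{-2^m}$. ∎

### The Structure of the Expected Decrease

For a positive integer $J$, let $\mathcal H_J$ be the set of all affine hyperplanes in $\mathbb R^m$ with integer coefficients of absolute value at most $J$. A *cell* is the closure of a component of the complement of their union.

**Lemma 4.** *There is $J=2^{\mathrm{poly}(s)}$ such that $\mathcal C$ is a union of cells of $\mathcal H_J$, all with short vertices. On each of these cells:*

1. *$\Delta V$ is a polynomial of degree at most $p+1$;*
2. *$M(x)=\max_\omega G(x,\omega)$ is a short affine function.*

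*Proof.* An activation pattern $\sigma$ of $G$ records which neurons have positive input. For fixed $x$, the patterns partition $[0,1]^p$ into sets $P_\sigma(x)$, each defined by strict and weak linear inequalities. Making all inequalities weak gives a polytope
$$\bar P_\sigma(x)=\{\omega:A\omega\le b(x)\},$$
where $A$ is short and $b$ is short and affine. On this polytope, $G$ equals a short affine function $G_\sigma(x,\omega)$.

Each invertible $p\times p$ submatrix $A_I$ gives a potential vertex $v_I(x)=A_I^{-1}b_I(x)$. The slacks $b_j(x)-A_jv_I(x)$ and the values $G_\sigma(x,v_I(x))$ are short affine functions of $x$. Choose $J$ so that $\mathcal H_J$ contains:

- the facet hyperplanes of $\mathcal X$ and $\mathcal X_s$;
- the zero set of every nonconstant slack;
- the zero set of every nonconstant difference of two values, over all $\sigma$ and $I$.

Then $\mathcal C$ is a union of cells, and their vertices are short by Cramer's rule.

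In the interior of a cell, every slack has constant sign. These signs determine which $v_I(x)$ are vertices and which inequalities are tight at them. They therefore determine the face lattice of $\bar P_\sigma(x)$. They also determine whether $P_\sigma(x)$ has positive volume. This happens exactly when $\bar P_\sigma(x)$ is full-dimensional and no originally strict inequality is tight at all its vertices. In that case the two sets differ by a null set.

Triangulate each such polytope barycentrically, using the average of the vertices of each face. The vertices of every simplex are affine in $x$. Its determinant does not vanish in the interior of the cell, so it has constant sign. The integral of $G_\sigma$ over the simplex is its volume times the value at its centroid, which is a polynomial of degree at most $p+1$. Summing these integrals and using continuity proves part 1.

At every $x$, the continuous function $M$ equals one of the finitely many values $G_\sigma(x,v_I(x))$. Distinct functions in this list never agree in the interior of a cell. By connectedness, $M$ equals a single one of them throughout the cell. ∎

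**Lemma 5.** *For short rational $x\in\mathcal X$ we have $\Delta V(x)=\sum_wr(x,w)$, where $w$ ranges over binary words of polynomial length and $r$ is a rational number computable in polynomial time.*

*Proof.* Let $w$ encode a pattern $\sigma$ and a chain of faces of $\bar P_\sigma(x)$ of dimensions $0,\dots,p$. Encode each face by its full set of tight inequalities, so that the encoding is unique. Linear programming checks that the chain is valid and that $P_\sigma(x)$ has positive volume. If either check fails, set $r=0$.

Otherwise, compute a relative interior point of each face by a deterministic polynomial-time procedure that depends only on $x$, $\sigma$ and the face. As the chain varies, the simplices on these points triangulate $\bar P_\sigma(x)$. Let $r$ be the integral of $G_\sigma(x,\cdot)$ over the simplex. ∎

### Proof of Theorem 2

**Hardness.** Take an existential sentence with summation and push all negations to the atoms. Using a fresh variable $z$ for each atom, replace
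$$t\ge0,\quad t>0,\quad t\ne0\qquad\text{by}\qquad t-z^2=0,\quad tz^2-1=0,\quad tz-1=0.$$
Express disjunction by a product and conjunction by a sum of squares. A fresh variable for each subformula keeps the size polynomial. Summing the squares of all resulting equations gives one $\Sigma$-term $P$, of some length $\ell$, that has a real zero exactly when the sentence is true.

By Lemma 1(1) and Proposition 1(1), it suffices to look for zeros with coordinates of absolute value at most $2^{2^h}$, where $h$ is polynomial in $\ell$. By Lemma 1, the homogenization $P^*(v,\theta)=\theta^\ell P(v/\theta)$ has a $\Sigma$-term of polynomial length. Put
$$Q(u,\theta_0,\dots,\theta_h)=P^*(2u-\mathbf 1,\theta_h)^2+(2\theta_0-1)^2+\sum_{i<h}(\theta_{i+1}-\theta_i^2)^2.$$
At a zero we have $\theta_h=2^{-2^h}$. Thus the minimum of $Q$ on the unit cube is positive exactly when the sentence is false. Theorem 1(1) completes the reduction.

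For one hidden layer, we use the $\exists\mathbb R$-complete problem of solving equations $x=1$, $x+y=z$ and $xy=1$ over $[\frac12,2]$ (Abrahamsen, Adamaszek, and Miltzow 2018). Rescale the variables to $[0,1]$, sum the squared residuals, and apply Theorem 1(2).

**Locating the state.** For membership, we express $\epsilon(V)\le0$ by an existential sentence. Call a full-dimensional simplex $S$ with short vertices $v_0,\dots,v_m$ *admissible* if:

- its centroid lies in $\mathcal X\setminus\mathcal X_s$;
- no hyperplane of $\mathcal H_J$ has vertices of $S$ strictly on both sides.

An admissible simplex lies in one cell of $\mathcal C$. Triangulating the cells by their vertices shows that the admissible simplices cover $\mathcal C$.

Let $D=p+1$, and let $g_S(\lambda)=\Delta V(\sum_i\lambda_iv_i)$ in barycentric coordinates. By Lemma 4(1),
$$g_S(\lambda)=\sum_{\alpha\in\mathbb N_0^{m+1},\ |\alpha|=D}g_S(\alpha/D)\prod_{i=0}^m\binom{D\lambda_i}{\alpha_i}.$$
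This is Lagrange interpolation. The product equals 1 at $\alpha/D$ and 0 at the other nodes, and the number of nodes is the dimension of the space of polynomials of degree at most $D$ on the simplex.

Apply Lemma 5 at each node, and expand each product of $D$ linear factors. For some $k=\mathrm{poly}(s)$ this gives
$$g_S(\lambda)=\sum_{e\in\{0,1\}^k}r(S,e)\,\lambda^{a(S,e)}.\tag{5}$$
Here $|a(S,e)|\le D$, both $a$ and $r$ are computable in polynomial time, and the numerator and denominator of $r$ have at most $k$ bits.

**The gap.** Multiply (5) by the product of all denominators, which is at most $2^{k2^k}$, and eliminate $\lambda_0$. The result is an integer polynomial whose coefficients have $2^{\mathrm{poly}(s)}$ bits. By Proposition 1(2), there is $h=\mathrm{poly}(s)$ such that
$$\epsilon(V)>0\quad\Longrightarrow\quad\epsilon(V)\ge2^{-2^h}.\tag{6}$$
This is the last claim of the theorem.

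**Removing division.** For $j\ge1$, the $j$-th binary digit of the fractional part of $r=a/b$, with $b>0$, is
$$d_j(r)=\big\lfloor 2\,(2^{j-1}a\bmod b)/b\big\rfloor.$$
Modular exponentiation computes it in polynomial time even when $j$ is given in binary. Put $h'=h+k+3$ and replace each coefficient in (5) by
$$\lfloor r\rfloor+\sum_{j=1}^{2^{h'}-1}d_j(r)2^{-j}.$$
On the simplex, the resulting polynomial $\tilde g_S$ satisfies
$$|\tilde g_S-g_S|\le2^{k+1-2^{h'}}<\tfrac12\,2^{-2^h}.\tag{7}$$

Introduce variables $\theta_0,\dots,\theta_{h'}$ with $2\theta_0=1$ and $\theta_{i+1}=\theta_i^2$. If $j$ has binary digits $j_i$, then $2^{-j}=\prod_i\theta_i^{j_i}$. By Lemma 1(2), $\tilde g_S(\lambda)$ is therefore the value of a polynomial-size $\Sigma$-term in $\lambda$, $\theta$ and the bits of $S$.

Admissibility says that no binary word of polynomial length witnesses a violation. By Lemma 1(2), it is expressed by the vanishing of a $\Sigma$-term that counts such witnesses.

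Our sentence now asserts that there exist:

- bits, constrained by $y^2=y$, that encode an admissible simplex $S$;
- variables $\theta_i$ as above;
- a vector $\lambda\ge0$ with $\sum_i\lambda_i=1$ and $2\tilde g_S(\lambda)\le\theta_h$.

By (6) and (7), it is true exactly when $\epsilon(V)\le0$. ∎

## Proofs of Theorem 3 and Theorem 4

**Lemma 6.** *Deciding whether $\delta(V)>0$ is in $\Pi_2^P$. If $\delta(V)>0$, there are $\gamma,q\ge2^{-\mathrm{poly}(s)}$ such that $\Pr[G(x,\omega)\ge\gamma]\ge q$ for every $x\in\mathcal C$.*

*Proof.* By Lemma 4(2), the minimum defining $\delta(V)$ is attained at a short point and is a short rational number. For short $x$, the maximum over $\omega$ is attained at a short vertex $v_I(x)$. So $\delta(V)>0$ exactly when every short $x\in\mathcal C$ has a short $\omega$ with $G(x,\omega)>0$. This is a $\Pi_2^P$ condition.

Suppose that $\delta(V)>0$, and put $\gamma=\min(\delta(V),1)/2$. Since $\gamma$ is short, $\gamma\ge2^{-\mathrm{poly}(s)}$. Let $L\ge1$ be a short Lipschitz bound for $G$ in $\omega$ with respect to $\ell_\infty$. Then $G(x,\cdot)\ge\gamma$ on a subcube of $[0,1]^p$ of side $\gamma/L$ that contains a maximizer. Take $q=(\gamma/L)^p$. ∎

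**Proof of Theorem 3.** After an increasing affine rescaling with short coefficients, we may assume that $0\le V\le1$ on $\mathcal X$. The function $\Psi(t)=2t-t^2$ satisfies
$$\Psi(v)-\Psi(v')=2(1-v)(v-v')+(v-v')^2.$$
Suppose that $\epsilon(V)\ge0$ and $\delta(V)>0$. For every $x\in\mathcal C$, Lemma 6 gives
$$\Delta(\Psi\circ V)(x)=2(1-V(x))\,\Delta V(x)+\mathbb E[G(x,\omega)^2]\ge q\gamma^2\ge2^{-n},$$
where $n$ is a fixed polynomial in $s$.

Let $\Theta(t)=2t_+-4(t-\frac12)_+$, and define
$$\psi(t)=t+\sum_{i=1}^n4^{-i}\,\Theta^{\circ i}(t).$$
On $[0,1]$, this is the piecewise linear interpolant of $\Psi$ at the multiples of $2^{-n}$, and $|\psi-\Psi|\le4^{-n-1}$ (Yarotsky 2017, proof of Proposition 2). It is a ReLU network with $O(n)$ neurons and maps $[0,1]$ into itself. Hence
$$\epsilon(\psi\circ V)\ge2^{-n}-2\cdot4^{-n-1}\ge2^{-n-1}.$$
Choose $c_0$ with $n+1\le s^{c_0}$. The time bound follows from (1). ∎

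**Proof of Theorem 4.**

**Stable is in $\Pi_2^P$.** Accept when $\delta(V)>0$. Every RSM is accepted. Conversely, suppose that $\delta(V)>0$, and take an integer $n$ with $n\gamma>\max_{\mathcal X}V-\min_{\mathcal X}V$. No trajectory can decrease $V$ by $\gamma$ in each of $n$ consecutive steps. By Lemma 6, every state therefore reaches $\mathcal X_s$ within $n$ steps with probability at least $q^n$. So $T<\infty$ almost surely, and stability follows because $\mathcal X_s$ is closed under the dynamics.

**Stable is $\Pi_2^P$-hard.** Take a Boolean sentence $\forall y\,\exists z\,\Phi(y,z)$, with $\Phi$ in negation normal form. Obtain a ReLU network $\tilde\Phi(y,\omega)$ by making the following replacements:

- $\wedge$ and $\vee$ become $\min$ and $\max$;
- $y_i$ and $\neg y_i$ become $y_i$ and $1-y_i$;
- $z_j$ and $\neg z_j$ become $2\omega_j-1$ and $1-2\omega_j$.

On states $(y,t)\in[0,1]^{n+1}$ define
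$$y'=y,\qquad t'=\big(t-\tilde\Phi(y,\omega)_+\big)_+,\qquad\mathcal X_s=\{t\le\tfrac12\},\qquad V=t.$$

Suppose that the sentence is true. For any real $y$, round it to a Boolean vector and let $\omega$ be a satisfying $z$. All true literals have value at least $1/2$, so $\tilde\Phi\ge1/2$. By continuity, $t$ decreases with positive probability from every state of $\mathcal C$, and it never increases. Hence $\Delta V>0$ on the compact set $\mathcal C$, and $V$ is an RSM.

Suppose that the sentence fails at a Boolean $y$. Then $\tilde\Phi(y,\omega)\le0$ for all $\omega$, since otherwise rounding $\omega$ would satisfy $\Phi$. The state $(y,1)$ never moves, so $\mathcal X_s$ is not stable.

**Time is in $\mathrm{coNP}^{\mathrm{PP}}$.** We analyze Algorithm 1. Each point of $\mathcal C$ is a convex combination of $m+1$ short vertices of a cell, and $\Delta V'$ has a short Lipschitz bound. Rounding the weights gives a short point of $\mathcal C$ at which $\Delta V'$ differs by at most $\eta/8$.

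A Riemann sum with $2^{\mathrm{poly}(s)}$ terms, each rounded to a common short denominator, estimates $\Delta V'(x)$ within $\eta/8$. It can be computed in polynomial time with a #P oracle, hence with a PP oracle. Quantifying universally over the short points places the test in $\mathrm{coNP}^{\mathrm{PP}}$.

If $V$ is an RSM, all estimates are at least $7\eta/8$ by Theorem 3. If the test succeeds, then $\epsilon(V')\ge\eta/2$, and (1) gives $\sup_x\mathbb E_x[T]\le2^{s^{c_0}+1}$.

**Time is $\mathrm{coNP}^{\mathrm{PP}}$-hard.** Let $\Phi(y,z)$ be a Boolean formula of length $\ell$, with $z\in\{0,1\}^k$ and $k\ge1$. Deciding whether every $y$ has at most $2^{k-1}$ satisfying $z$ is $\mathrm{coNP}^{\mathrm{PP}}$-complete (Littman, Goldsmith, and Mundhenk 1998). The polynomial
$$Q(u)=2^k+1-2\sum_{y,z}\Phi(y,z)\prod_i\big(y_iu_i+(1-y_i)(1-u_i)\big)$$
has a $\Sigma$-term of polynomial length and is multilinear. In a positive instance, $Q\ge1$ on the unit cube. In a negative instance, $Q\le-1$ at some vertex.

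Lemma 2 gives a network $Z(u,\omega)=\kappa H(\beta)$ with $|Z|\le1$ and $\mathbb E[Z]=\kappa Q(u)$, where $\kappa\in(0,1]$ has polynomial bit size. Put $h=\kappa2^{-\ell-1}$. On states $(u,t)\in[0,1]^{n+1}$ define
$$u'=u,\qquad t'=\min\Big\{(t-hZ)_+,\ \max\{\tfrac12,\,2t-\tfrac12\},\ 1\Big\}.$$
Take $\mathcal X_s=\{t\le\frac12\}$ and $V=t$. The middle term makes $\mathcal X_s$ closed under the dynamics. On $\mathcal C$ we have $t'\le t-hZ$, so in a positive instance $\epsilon(V)\ge h\kappa>0$.

In a negative instance, start at $t=1$ and at a vertex with $Q(u)\le-1$. While $t\ge3/4$, the variable $Y=1-t$ follows $Y'=(Y+hZ)_+$. To reach $\mathcal X_s$, some block of consecutive values of $Z$ must therefore have sum above $1/(4h)$.

Hoeffding's lemma gives $\mathbb E[e^{2\kappa Z}]\le e^{-2\kappa^2+2\kappa^2}=1$. By the maximal inequality for nonnegative supermartingales, the probability that such a block starts at a given step is at most $e^{-\kappa/(2h)}=e^{-2^\ell}$. Hence $\Pr[T\le j]\le je^{-2^\ell}$ for every $j$, which gives
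$$\mathbb E[T]\ge e^{2^\ell}/4.$$
Since $s=\mathrm{poly}(\ell)$, this exceeds $2^{s^{c_0}+1}$ once $\ell$ is larger than a constant. Padding $\Phi$ ensures that it is.

**Systems without noise.** Here $\epsilon(V)=\delta(V)$, and the test of Lemma 6 has no existential quantifier. So Exact is in coNP. By Theorem 3, the same test solves Time and Stable. The reduction for Stable, applied to formulas with no variables $z$, maps tautologies to instances with an RSM. It maps all other formulas to systems with a fixed point outside $\mathcal X_s$. All three problems are therefore coNP-hard. ∎
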